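# Below the Dissimilarity Floor of Distributed Cubic Newton: A Square-Root-Logarithmic Threshold for Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose every local gradient in a distributed non-convex problem is everywhere within $\epsilon_g$ of the global gradient. The guarantee stated by Ghosh et al. (2021) for distributed cubic-regularized Newton then stops at gradient norm $\epsilon_g$. We study the number of communication rounds needed to reach a smaller norm $\epsilon=\theta\epsilon_g$. Our benchmark is the centralized iteration count $N=\Delta\sqrt{L_2}\,\epsilon^{-3/2}$, where $\Delta$ is the initial gap and $L_2$ is the Lipschitz constant of the Hessian.

For $\theta$ below an absolute constant, dimension at least $N^2$ and Hessian dissimilarity bound $\epsilon_H\ge\sqrt{L_2\epsilon}$, we prove that every randomized protocol sending $\mathrm{poly}(N)$ bits per round needs $N^{1-O(\theta^2)}/\mathrm{polylog}(N)$ rounds. This holds even for two honest workers with unlimited computing power. Conversely, we give a protocol that finds a second order stationary point in $O(N\exp(-c(\theta^2\log N)^{1/3}))$ rounds. It sends full Hessians, solves local non-convex problems exactly, and tolerates a Byzantine fraction that is a small multiple of $\min\{\theta,\sqrt{L_2\epsilon}/\epsilon_H\}$.

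In this setting, the cubic Newton count therefore stops being optimal up to polylogarithmic factors at $\epsilon\approx\epsilon_g/\sqrt{\log N}$. We locate this threshold up to powers of $\log\log N$.

## 1. Introduction

In Federated Learning, a model is trained on data held by many worker machines that talk to one center machine. A round of communication is often far more expensive than local work. Some workers may also be Byzantine and send arbitrary messages. When the loss is non-convex, the center must avoid saddle points as well.

Ghosh, Maity, Mazumdar and Ramchandran (2021) address these issues with a distributed form of the cubic-regularized Newton method of Nesterov and Polyak (2006). They assume that local gradients and Hessians are within $\epsilon_g$ and $\epsilon_H$ of the global ones. They state that within $T$ rounds some iterate satisfies
$$\|\nabla f\|\le \epsilon_g+O(T^{-2/3}),\qquad \lambda_{\min}(\nabla^2f)\ge-\epsilon_H-O(T^{-1/3}).$$
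This pairs the centralized rate with an error floor.

The floor itself can be cheap. If all workers are honest and one local loss has a local minimizer, that point already meets both bounds with no dependence on $T$. Interaction matters when we want to go below the floor. We therefore ask: *how many rounds are needed to reach a fraction $\theta$ of $\epsilon_g$, and is the cubic Newton rate the best possible there?*

Centralized oracle lower bounds do not answer this, because a worker knows its whole local loss and may minimize it globally. The usual distributed lower bounds restrict how iterates are formed. We allow arbitrary local computation and arbitrary messages of bounded length.

The answer comes from Euclidean geometry. Bounded gradient dissimilarity says that each local loss differs from the global loss by a Lipschitz function. So a good route and a bad route that look alike to one worker must move apart at linear speed. A problem with $n$ successive hidden choices then resembles a binary tree of depth $n$ embedded in Euclidean space. The best such embedding has distortion of order $\sqrt{\log n}$ (Bourgain, 1986). We turn a tree embedding into a lower bound, and we turn the obstruction to better embeddings into an algorithm.

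### 1.1 Our Contributions

We prove a lower bound of $N^{1-O(\theta^2)}/\mathrm{polylog}(N)$ rounds for all randomized protocols that send polynomially many bits per round (Theorem 1). It applies in high dimension, when $\theta$ is below an absolute constant and $\epsilon_H\ge\sqrt{L_2\epsilon}$. It needs no Byzantine workers and already holds for first order stationarity. For example, improving the floor by a sufficiently large constant factor costs $\Omega(N^{0.99})$ rounds. At fixed $\theta$, the earlier dissimilarity-dependent bound of Patel et al. (2022) gives only a constant number of rounds, for a restricted class of algorithms.

We then show that the bound cannot be raised to $N/\mathrm{polylog}(N)$ at fixed $\theta$. Algorithm 1 extrapolates its own trajectory and lets the workers correct the prediction. It saves a factor $\exp(c(\theta^2\log N)^{1/3})$ over cubic Newton, escapes saddle points, and tolerates a small Byzantine fraction (Theorem 2). The algorithm is not computationally efficient. Its purpose is to delimit what lower bounds are possible.

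Together the theorems locate the threshold $\theta\approx1/\sqrt{\log N}$ (Corollary 1). For fixed $\theta$ they do not match, and the exact complexity there remains open.

**Preliminaries:** We call $x$ an *$\epsilon$-second order stationary point* if
$$\|\nabla f(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_2\epsilon}.$$
Norms are Euclidean or operator norms, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants. Throughout,
$$N=\Delta\sqrt{L_2}\,\epsilon^{-3/2}\ge3,\qquad\theta=\epsilon/\epsilon_g\le1.$$

### 1.2 Problem Formulation

There are $m\ge2$ workers. An unknown set $\mathcal B$ of at most $\alpha m$ of them is Byzantine. Each worker $i$ in the honest set $\mathcal M$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=|\mathcal M|^{-1}\sum_{i\in\mathcal M}f_i$. The center knows the problem parameters and an initial point $x_0$, but holds no data.

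**Definition 1 (Protocol).** In each round of a *$T$-round, $S$-bit protocol*, the center sends arbitrary messages and every worker replies with $S$ bits. An honest reply may depend on the entire function $f_i$, on all messages received so far, and on private or shared randomness. Byzantine replies are arbitrary. After $T$ rounds the center outputs a point.

The definition covers every local solver, compressor and aggregation rule with finite messages.

## 2. Related Work

**Saddle point avoidance algorithms:** Cubic regularization finds an $\epsilon$-second order stationary point in $O(N)$ steps (Nesterov and Polyak, 2006). Carmon et al. (2020) prove that $\Omega(N)$ derivative queries are necessary in high dimension. Their result concerns oracle access and does not apply to workers that know their losses.

**Communication lower bounds:** Arjevani and Shamir (2015) prove multi-round bounds for convex problems under a structural restriction on the algorithm. Their unrestricted bound covers one round. Patel et al. (2022) study non-convex problems with both kinds of dissimilarity, for zero-respecting algorithms. With exact gradients and unlimited local steps, their bound is of order $\min\{\epsilon_g^2,\epsilon_H\Delta\}/\epsilon^2\le\theta^{-2}$ rounds. Babichenko, Dobzinski and Nisan (2019) bound the total communication of arbitrary protocols for local search on graphs, with no similarity condition.

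Our lower bound uses pointer chasing (Nisan and Wigderson, 1993) and round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008). Hiding a path in a landscape whose other points flow back to its start follows Hirsch, Papadimitriou and Vavasis (1989) and Vavasis (1993).

**Metric geometry:** The square-root amplitudes in our construction are adapted from the tree embeddings of Bourgain (1986) and Matoušek (1999). Our algorithm uses the classical fact that a curve of bounded speed is nearly straight at most locations and scales. This fact underlies the work of Jones (1990) and the Markov convexity of Lee, Naor and Peres (2009).

**Byzantine resilience:** Yin et al. (2019) study saddle point escape under attack. Error floors under heterogeneous data are studied by Karimireddy, He and Jaggi (2022) and Ruan, Wang and Liu (2026). Shi et al. (2025) give matching query bounds for a class of first order methods. Gaucher, Dieuleveut and Hendrikx (2026) use similarity to speed up robust optimization. We borrow diameter-based averaging (El Mhamdi et al., 2018). We also combine clipping (Huber, 1964; Karimireddy, He and Jaggi, 2021) with Lipschitz extension (McShane, 1934).

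## 3. Extrapolation, Byzantine Resilience and the Limits of Distributed Cubic Newton

Algorithm 1 builds long moves from short ones. The shortest move is a cubic Newton step. A longer move repeatedly predicts that the next stretch of the trajectory will repeat the previous displacement. Each worker searches near the prediction. If some proposal gives enough descent, the whole stretch is skipped.

To judge proposals, the center maintains a surrogate value $F$ and residuals $d_1,\dots,d_m$ on the finite set $\mathcal X$ of points evaluated so far. To *evaluate* a new point $y$, it asks each worker for a value $v_i$, which is $f_i(y)$ for an honest worker. It forms the intervals
$$I_i=\bigcap_{x\in\mathcal X}\big[d_i(x)-2\epsilon_g\|y-x\|,\ d_i(x)+2\epsilon_g\|y-x\|\big],$$
with $I_i=\mathbb R$ if $\mathcal X$ is empty. It then defines $F(y)$ and $d_i(y)$ by
$$d_i(y)=\mathrm{clip}_{I_i}\big(v_i-F(y)\big),\qquad\sum_{i=1}^m d_i(y)=0,\tag{1}$$
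where $\mathrm{clip}_I$ is projection onto $I$. Lemma 4 shows that this is well defined. Several points can be evaluated in one round and processed in sequence.

> **Algorithm 1: Byzantine Robust Cubic Newton with Extrapolation**
>
> **Input:** a depth $q\ge0$. Set $r=\ell_0=\frac14\sqrt{\epsilon/L_2}$. If $q\ge1$, set $\xi=\theta/(200q)$, $k=\lceil512/\xi^2\rceil$ and $\ell_j=2^{jk}r$.
>
> Evaluate $x=x_0$, then repeat $x\leftarrow\mathrm{Move}_q(x)$ until the algorithm halts.
>
> **$\mathrm{Move}_0(x)$:**
> 1. Workers send their gradients and Hessians at $x$.
> 2. The center selects at least $(1-\alpha)m$ workers whose gradients are pairwise within $2\epsilon_g$ and whose Hessians are pairwise within $2\epsilon_H$. Let $\hat g,\hat H$ be their averages.
> 3. Let $s$ minimize $\hat g^\top s+\frac12s^\top\hat Hs+\frac{L_2}3\|s\|^3$ over $\|s\|\le r$.
> 4. If $\|s\|<r$, **halt** with output $x+s$. Otherwise evaluate and return $x+s$.
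>
> **$\mathrm{Move}_{j+1}(x)$:** Set $y_0=x$, $y_1=\mathrm{Move}_j(y_0)$ and $u=1$. While $u<2^k$:
> 1. Let $J$ be the largest power of two dividing $u$. Let $z=2y_u-y_{u-J}$ and
> $$\mathcal K=\{y:\ \|y-y_u\|\le J\ell_j,\ \ \|y-z\|\le\xi J\ell_j/8\}.$$
> 2. Each worker proposes a minimizer of $f_i$ over $\mathcal K$. The center evaluates the proposals that lie in $\mathcal K$.
> 3. If one of them satisfies $F(y)\le F(y_u)-\big(\frac{\epsilon}{100}-(j+1)\xi\epsilon_g\big)J\ell_j$, *jump*: set $y_{u+J}=y$ and $u\leftarrow u+J$.
> 4. Otherwise set $y_{u+1}=\mathrm{Move}_j(y_u)$ and $u\leftarrow u+1$.
>
> Return $y_{2^k}$.

**Remark 1.** We aggregate derivatives because locally computed cubic steps can cancel. Take $f_{1,2}(x)=\cos x\pm\epsilon_gx$ and $x_0=0$. The two local steps are opposite, so their average stays at $0$, where $f''=-1$, although the local Hessians agree exactly. Thus the curvature bound stated by Ghosh et al. (2021) does not hold in this example with constants independent of $T$. We do not use their theorem.

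### 3.1 Theoretical Guarantees

**Assumption 1.** The honest losses are twice continuously differentiable, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** The functions $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L$, $L_1$ and $L_2$, respectively.

**Assumption 3 (Gradient dissimilarity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\epsilon_g$ for all $x$ and all $i\in\mathcal M$.

**Assumption 4 (Hessian dissimilarity).** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\epsilon_H$ for all $x$ and all $i\in\mathcal M$.

Ghosh et al. impose the last two conditions along their iterates. We impose them everywhere. This strengthens the lower bound and is needed for the upper bound.

**Theorem 1 (Lower bound).** *Let $\theta\le c$, $d\ge N^2$, $\epsilon_H\ge\sqrt{L_2\epsilon}$, $L\ge C\epsilon\log^2N$ and $L_1\ge C\sqrt{L_2\epsilon\log N}$. Suppose a $T$-round, $S$-bit protocol outputs a point with $\|\nabla f\|\le\epsilon$, with probability at least $1/N$, on every instance that satisfies Assumptions 1–4 and has no Byzantine workers. Then*
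$$T+3\ \ge\ \frac{c\,N^{1-C\theta^2}}{\log^4N\,\log(mSN)}.$$

**Remark 2.** Since success probability $1/N$ suffices, the theorem also covers guarantees that one of $T$ iterates is good: output a random iterate. If $\epsilon_H<\sqrt{L_2\epsilon}$, the theorem can be applied with $\epsilon_H^2/\epsilon$ in place of $L_2$. This replaces $N$ by $\epsilon_H\Delta/\epsilon^2$.

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–4 hold and $\alpha\le10^{-5}\min\{\theta,\sqrt{L_2\epsilon}/\epsilon_H\}$. For a suitable depth $q$, and against every Byzantine strategy, Algorithm 1 outputs an $\epsilon$-second order stationary point within*
$$CN\exp\big(-c(\theta^2\log N)^{1/3}\big)$$
*rounds. Each worker sends $O(d^2+m)$ numbers per round.*

Section 3.2 shows that logarithmic precision suffices for these numbers.

We now state two corollaries. In both, $N\to\infty$, $\alpha=0$, and the parameters satisfy the conditions of Theorem 1. The quantities $m$, $d$, $1/\theta$, $L/\epsilon$, $L_1/\sqrt{L_2\epsilon}$ and $\epsilon_H/\sqrt{L_2\epsilon}$ are at most polynomial in $N$, and $S$ is a sufficiently large polynomial in $N$.

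**Corollary 1 (Threshold).** *Let $T^*$ be the least number of rounds needed to find an $\epsilon$-second order stationary point with probability at least $1/2$.*

1. *If $\theta^2\log N=O(\log\log N)$, then $N/(\log N)^{O(1)}\le T^*\le O(N)$.*
2. *If $\theta^2\log N=\omega((\log\log N)^3)$, then $T^*\le N/(\log N)^{\omega(1)}$.*

Both parts follow by substitution into Theorems 1 and 2.

**Corollary 2 (The exponent $2/3$).** *For every $\zeta>0$ there is $\theta_\zeta>0$ such that no family of protocols guarantees, for all $T$ and with probability at least $1/2$,*
$$\|\nabla f\|\le\theta_\zeta\,\epsilon_g+O\big((\Delta\sqrt{L_2})^{2/3}\,T^{-2/3-\zeta}\big).$$

Indeed, such a guarantee reaches $\epsilon=2\theta_\zeta\epsilon_g$ in $O(N^{1/(1+3\zeta/2)})$ rounds. For small $\theta_\zeta$ this contradicts Theorem 1.

### 3.2 Solution of the local sub-problems and finite precision

The workers in Algorithm 1 minimize non-convex functions over $\mathcal K$. Definition 1 permits this, but it may take exponential time. The constants are also far too large for practical use, and we report no experiments.

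To obtain finite messages, assume $L\ge\epsilon$ and work on the lattice $\Gamma=x_0+\delta\mathbb Z^d$, where $\delta=\epsilon r/(CL\sqrt d)$ and $C$ is large.

- Round each returned cubic step towards zero, coordinate by coordinate. This does not lengthen the step and changes $f$ by at most $\epsilon r/C$.
- Round $f_i-f_i(x_0)$ to accuracy $\delta\epsilon/C$. The rounding error is $(2\epsilon/C)$-Lipschitz on $\Gamma$.
- Minimize the rounded losses over $\mathcal K\cap\Gamma$. The only points of $\mathcal K$ used in the proof are the proposals, $z$ and $y_{u+J}$, and all of them lie in $\Gamma$.
- Round gradients and Hessians to accuracy $\epsilon/C$ and $\sqrt{L_2\epsilon}/C$.

After $\epsilon_g$ and $\epsilon_H$ are enlarged by these errors, the slack in Lemma 5 absorbs the changes. All evaluated points stay within $O(Nr)$ of $x_0$. Hence each number takes $O(\log N)$ bits in the setting of the corollaries.

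## 4. Appendix

### 4.1 Some useful facts

**Fact 1.** Let $u_P$ be finitely many smooth functions whose derivatives of orders one to three have norm at most $C$. The gradient of the soft minimum $-\beta^{-1}\log\sum_Pe^{-\beta u_P}$ is the average of the $\nabla u_P$ under the Gibbs distribution $\pi(P)\propto e^{-\beta u_P}$. Its second and third derivatives are bounded in terms of $C$ and $\beta$ alone. Indeed, along a line they equal
$$\mathbb Eu''-\beta\,\mathrm{Var}(u')\qquad\text{and}\qquad\mathbb Eu'''-3\beta\,\mathrm{Cov}(u',u'')+\beta^2\,\mathbb E(u'-\mathbb Eu')^3.$$

**Fact 2.** For some $D=O(n)$ there are unit vectors $c_u\in\mathbb R^D$, indexed by the binary strings of length at most $n$, with pairwise distances at least $1$. Take a Gilbert–Varshamov code of relative distance $1/4$, with symbols $\pm D^{-1/2}$.

**The pointer problem.** Divide the bits of a string $P\in\{0,1\}^n$ into blocks of $p$ bits. Party A owns the odd blocks and party B owns the even blocks. For each string $u$ consisting of fewer than $n/p$ whole blocks, the owner of the next block holds an independent uniform pointer $X_u\in\{0,1\}^p$.

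A bit of $P$ is *wrong* if it differs from the corresponding bit of $X_u$, where $u$ consists of the preceding blocks of $P$. Whether bit $j$ is wrong depends only on the length-$j$ prefix $P|j$ and on the owner's input. Exactly one string $P^*$ has no wrong bit.

The next lemma is standard round elimination. We include its proof.

**Lemma 1.** *Let $r<n/p$. The parties alternately send $r$ messages of $S'$ bits, starting with the party that does not own the first block. Any function of the messages and the shared randomness equals the first $r+1$ blocks of $P^*$ with probability at most $2^{-p}+r\sqrt{S'2^{-p}}$.*

*Proof.* The case $r=0$ is clear. For $r\ge1$, fix all randomness so that the success probability does not decrease.

The input of B consists of $2^p$ independent parts $Y^z$, one for each value $z$ of the first block. Its first message $M$ satisfies $\sum_zI(M;Y^z)\le S'$. By Pinsker's and Jensen's inequalities, the law of $(M,Y^z)$ is within total variation distance $\sqrt{S'2^{-p}}$ of the product of its marginals, on average over $z$.

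Now consider an instance with one block fewer, whose first block belongs to B. The parties use shared randomness to sample a uniform root pointer $z$ and an independent copy of $M$. They place their inputs below $z$. Party A samples its remaining pointers uniformly. Party B samples its remaining pointers conditionally on $(M,Y^z)$, or arbitrarily if that pair has probability zero. They then run the last $r-1$ messages, starting with A.

This loses at most $\sqrt{S'2^{-p}}$ in success probability. The lemma follows by induction. ∎

### 4.2 Proof of Theorem 1

We embed the tree of prefixes as a family of curves. We then build a loss whose approximate stationary points all reveal $P^*$, except possibly for its last bit.

Let $h=10^{-3}$. Let $\beta$ be a sufficiently large absolute constant, and put $\eta=\beta^{-2}$. For integers $n,K\ge2$, set
$$V=\sqrt{2+\log K},\quad Q=3+2\log n,\quad\kappa=\frac1{8VQ},\quad\Lambda=\frac{10}\kappa,\quad W=\frac\Lambda\eta.$$

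Fix a random variable $U$ with a smooth density supported in $[0,1]$. The *mollification* of a function $a$ is $\bar a(t)=\mathbb E\,a(t-hU)$. Let $g$ be the mollification of $t_+=\max\{t,0\}$. Then $(t-h)_+\le g(t)\le t_+$. The derivative $\dot g$ is continuous and nondecreasing, vanishes for $t\le0$, and equals $1$ for $t\ge h$.

#### The curves

Let $\ell(i)$ be the largest integer $\ell$ such that $K^\ell$ divides $i$. Define
$$t_1=0,\qquad t_{i+1}=t_i+W(2K)^{\ell(i)}\quad(1\le i<n),\qquad t_0=-\infty,\quad t_{n+1}=\infty.$$
We call the time from $t_i$ to $t_{i+1}$, excluding the right endpoint, *stage $i$*. Counting multiples of each power of $K$ gives
$$t_n\le W\sum_{0\le\ell\le\log_Kn}\frac n{K^\ell}(2K)^\ell\le2Wn^{1+1/\log_2K}\le2Wn^2.\tag{2}$$

Define continuous amplitudes $a_1,\dots,a_n$ that vanish for $t\le0$. During stage $i\ge1$, set
$$\dot a_{\,i-rK^{\ell(i)}}=(r+1)^{-1/2}\qquad\text{for }0\le r<K\text{, whenever the index is positive},$$
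and keep the other amplitudes constant. Also define
$$b_j(t)=Q^{-1/2}\sqrt{(t-t_j)_+^2-(t-t_{j+1})_+^2}.$$
Both $a_j$ and $b_j$ are nondecreasing and vanish for $t\le t_j$. For $P\in\{0,1\}^n$, let
$$y_P(t)=\big(\bar a_j(t)\,c_{P|j},\ \bar b_j(t)\,c_{P|j}\big)_{j\le n}\in\mathbb R^{2nD}.$$
The amplitudes $a_j$ keep different branches far apart. The amplitudes $b_j$ ensure that they never stop moving apart.

**Lemma 2.** *Let $P,P'$ first differ at bit $j$. Write $\tau=t-t_j$ and $\sigma=\|y_P(t)-y_{P'}(t)\|$.*

*(a) $\|\dot y_P\|\le V$, and the second and third derivatives of $y_P$ have norm $O(V)$.*

*(b) For $t\le t_{j+1}$, we have $y_P-y_{P'}=g(\tau)e$ for a fixed vector $e$ with $1\le\|e\|\le3$.*

*(c) $\sigma\ge(\tau-h)/7$.*

*(d) $\langle y_P-y_{P'},\dot y_P-\dot y_{P'}\rangle\ge\kappa(\sigma-1)$.*

*Proof.* (a) We have $\sum_k\dot a_k^2\le1+\log K$. In stage $i$, $Q\dot b_i^2=1$, and for $k<i$,
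$$Q\dot b_k^2=\frac{t_{k+1}-t_k}{2t-t_k-t_{k+1}}\le\frac{t_{k+1}-t_k}{t_i-t_k}.$$
The last expression equals $1$ for $k=i-1$. For smaller $k$ it is at most $\log\frac{t_i-t_k}{t_i-t_{k+1}}$. Telescoping and (2) give $Q\sum_k\dot b_k^2\le2+\log(2n^2)\le Q$. So the curve is $V$-Lipschitz before mollification, and (a) follows.

(b) Up to time $t_{j+1}$, amplitudes with index above $j$ vanish, and $a_j=\sqrt Q\,b_j=\tau_+$. Hence $\|e\|=\sqrt{1+1/Q}\,\|c_{P|j}-c_{P'|j}\|\in[1,3]$.

(c) Put $A_j(t)=(\sum_{k\ge j}a_k(t)^2)^{1/2}$. By monotonicity and Fact 2, $\sigma\ge A_j(t-h)$. It suffices to show $t-t_j\le7A_j(t)$ for $t$ in a stage $i\ge j$.

First, $t-t_i=a_i(t)\le A_j(t)$. If $i>j$, let $\ell^*$ be the maximum of $\ell(\cdot)$ on $\{j,\dots,i-1\}$, and suppose it is attained at $q$ indices. These are consecutive multiples of $K^{\ell^*}$, and $q<K$. Put $w=W(2K)^{\ell^*}$. For $\ell\le\ell^*$, the set $\{j,\dots,i-1\}$ contains at most $(q+1)K^{\ell^*-\ell}$ multiples of $K^\ell$. Therefore
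$$t_i-t_j\le W\sum_{\ell\le\ell^*}(q+1)K^{\ell^*-\ell}(2K)^\ell\le4qw.$$
The amplitude of the $s$-th latest of the $q$ indices is at least $w\sum_{r=1}^sr^{-1/2}\ge w\sqrt s$. Thus $A_j(t)\ge qw/\sqrt2$. Altogether $t-t_j\le(1+4\sqrt2)A_j(t)\le7A_j(t)$.

(d) The inner product equals
$$\sum_{k\ge j}\big(\bar a_k\dot{\bar a}_k+\bar b_k\dot{\bar b}_k\big)\|c_{P|k}-c_{P'|k}\|^2\ \ge\ \sum_{k\ge j}\bar b_k\dot{\bar b}_k\ \ge\ 0.$$
If $\tau<6h$, then $\sigma<1$ by (b), and we are done. Assume $\tau\ge6h$.

The function $b_k$ is concave on $[t_k,\infty)$. If $t-t_k\ge2h$, this gives $\bar b_k(t)\ge b_k(t-h)\ge b_k(t)/2$, and hence
$$\bar b_k(t)\dot{\bar b}_k(t)\ge\tfrac12\,\mathbb E\big[(b_k\dot b_k)(t-hU)\big].$$
At most one index has $0<t-t_k<2h$, and for it $b_k\dot b_k\le2h/Q$ up to time $t$. Finally, $\sum_{k\ge j}b_k^2=\tau_+^2/Q$, so $\sum_{k\ge j}b_k\dot b_k=\tau_+/Q$. The inner product is therefore at least $(\tau-3h)/(2Q)\ge\tau/(4Q)$. Since $\sigma\le2V\tau$, this is at least $\kappa\sigma$. ∎

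#### The loss

For a party $E\in\{\mathrm A,\mathrm B\}$, let $j_E(P)$ be the first wrong bit of $P$ in a block owned by $E$. Define
$$\phi_E(P,t)=\tfrac1{16}\,g(t-t_{j_E(P)}),\qquad\rho_P(t,x)=\sqrt{1+\|x-y_P(t)\|^2},$$
with $\phi_E=0$ if there is no such bit. We also need three auxiliary functions.

- $\iota$ is the mollification of the function that equals $j$ at $t_j$ for $1\le j\le n$, is linear in between, and is constant outside $[0,t_n]$. Thus $0\le\dot\iota\le1/W$, and $|\iota-j|\le1$ in stage $j$.
- $\omega(t)=t-g(t-t_n)$. Thus $0\le\dot\omega\le1$, $\dot\omega=1$ for $t\le t_n$, and $\omega\le t_n+h$.
- $\chi$ is a fixed smooth convex function with $\chi=0$ on $(-\infty,2]$ and $\chi'=1$ on $[3,\infty)$.

Set
$$F_E=-\frac1\beta\log\sum_Pe^{-\beta(\rho_P+\phi_E(P,t))},\qquad\Phi=-\frac1\beta\log\Big(2^{\iota(t)-n}\sum_Pe^{-\beta\rho_P}\Big),$$
$$G(t,x)=F_{\mathrm A}+F_{\mathrm B}+\Lambda\chi(\Phi)-h\,\omega(t).$$
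The function $F_E$ depends only on the input of $E$. The last two terms of $G$ depend on neither input, so they will not contribute to the dissimilarity.

**Lemma 3.** *Suppose $|\partial_tG(t,x)|\le\eta$ and $\|\nabla_xG(t,x)\|\le\eta/V$. Then $t\ge t_n$, and every $P$ that minimizes $\|x-y_P(t)\|$ agrees with $P^*$ in its first $n-1$ bits.*

*Proof.* Let $t$ lie in stage $j$. At this time $y_P$, $\phi_E(P,\cdot)$ and their derivatives depend only on the *node* $u=P|j$. Each node corresponds to $2^{n-j}$ strings. We may therefore view the Gibbs distributions $\pi_{\mathrm A},\pi_{\mathrm B},\pi_0$ of $F_{\mathrm A},F_{\mathrm B},\Phi$ as distributions on nodes. Moreover,
$$\Big|\Phi+\beta^{-1}\log\sum_ue^{-\beta\rho_u}\Big|\le\beta^{-1}\log2.\tag{3}$$

Write $r_u=\|x-y_u\|$ and $\psi(r)=r/\sqrt{1+r^2}$, and put
$$q_u=\pi_{\mathrm A}(u)+\pi_{\mathrm B}(u)+\Lambda\chi'(\Phi)\pi_0(u),\qquad k_u=q_u/\rho_u,\qquad\Pi=\mathbb E_{\pi_{\mathrm A}}\dot\phi_{\mathrm A}+\mathbb E_{\pi_{\mathrm B}}\dot\phi_{\mathrm B}\ge0.$$
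Then
$$\nabla_xG=\sum_uk_u(x-y_u),\qquad\partial_tG=-\sum_uk_u\langle x-y_u,\dot y_u\rangle+\Pi-h\dot\omega-\frac{\log2}{\beta}\Lambda\chi'(\Phi)\dot\iota.$$
The last term has magnitude at most $\Lambda/W=\eta$. Considering $\partial_tG+\langle\nabla_xG,z\rangle$, we obtain for every $\|z\|\le V$
$$|\mathcal D(z)+\Pi-h\dot\omega|\le3\eta,\qquad\text{where }\ \mathcal D(z)=\sum_uk_u\langle x-y_u,z-\dot y_u\rangle.\tag{4}$$

Let $u_0$ be any nearest node, and let $r=r_{u_0}$. Call a node *remote* if it is neither $u_0$ nor its sibling. For $1\le i<j$, exactly $2^i$ remote nodes first differ from $u_0$ at bit $j-i$. For these nodes, $\tau=t-t_{j-i}\ge iW$, and Lemma 2(c) gives $\|y_u-y_{u_0}\|\ge\tau/8$.

**Step 1: $r\le8$.** Suppose $r>8$. Every node satisfies
$$r_u\ge\max\{r,\tfrac12\|y_u-y_{u_0}\|\}\ge\tfrac12r+\tfrac14\|y_u-y_{u_0}\|.$$
Hence
$$\sum_ue^{-\beta\rho_u}\le e^{-\beta r/2}\Big(2+\sum_{i\ge1}2^ie^{-\beta iW/32}\Big)\le3e^{-4\beta}.$$
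By (3), $\Phi\ge3$, so $\sum_uq_u=\Lambda+2$.

Let $Z=\sum_uk_u$, and draw $u,u'$ independently with probabilities $k_u/Z$. Take $z=\mathbb E\dot y_u$. Lemma 2(d) gives
$$\mathcal D(z)=\frac Z2\,\mathbb E\langle y_u-y_{u'},\dot y_u-\dot y_{u'}\rangle\ge\frac{\kappa Z}2\big(\mathbb E\|y_u-y_{u'}\|-1\big).$$
By Jensen's and the triangle inequality, $\mathbb E\|y_u-y_{u'}\|\ge\mathbb Er_u-\|x-\mathbb Ey_u\|$. Also $Z\|x-\mathbb Ey_u\|=\|\nabla_xG\|\le1$. Thus
$$\mathcal D(z)\ge\frac\kappa2\Big(\sum_uq_u\frac{r_u-1}{\rho_u}-1\Big)\ge\frac\kappa2\big(0.8(\Lambda+2)-1\big)\ge4.$$
This contradicts (4).

**Step 2: only two nodes matter.** Let $u$ be remote, with $\tau$ as above. Since $r\le8$, we have $\rho_u-\rho_{u_0}\ge\tau/8-17$. Also $\phi_E(u_0)-\phi_E(u)\le\tau/16$. Indeed, a wrong bit of $E$ before the fork makes the two penalties equal, and otherwise $\phi_E(u_0)\le\tau/16$.

Each Gibbs weight of $u$ is therefore at most $e^{-\beta(\tau/16-17)}\le e^{-iW/20}$. Since $W=\Lambda/\eta$ and $V\le\Lambda$, for large $\beta$ we get
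$$\sum_{u\text{ remote}}q_u\le(\Lambda+2)\sum_{i\ge1}2^ie^{-iW/20}\le\eta/V.\tag{5}$$

If $j=0$, then $\mathcal D(0)=\Pi=0$ and $\dot\omega=1$, contradicting (4). So $j\ge1$. Let $v,w$ be $u_0$ and its sibling, in either order. By Lemma 2(b), $y_v-y_w=ge$, where from now on $g=g(t-t_j)$.

Put $\Xi=k_v(x-y_v)+k_w(x-y_w)$. Since $\|k_u(x-y_u)\|=q_u\psi(r_u)\le q_u$, (5) gives $\|\Xi\|\le2\eta$. Writing $J=q_w\psi(r_w)$, we obtain
$$|q_v\psi(r_v)-J|\le2\eta.\tag{6}$$
Next,
$$k_w(x-y_w)=\frac{k_vk_w}{k_v+k_w}\,ge+\frac{k_w}{k_v+k_w}\,\Xi.$$
The left side has norm $J$ and lies within $2\eta$ of a nonnegative multiple of $e$. So its inner product with $e$ is within $12\eta$ of $\|e\|J$. Apply (4) with $z=\dot y_v$. Remote nodes contribute at most $2\eta$ to $\mathcal D(z)$, and therefore
$$\big|\dot g\,\|e\|J+\Pi-h\dot\omega\big|\le17\eta.\tag{7}$$

**Step 3: the parent of $v,w$ is a prefix of $P^*$.** Otherwise the parent contains a wrong bit. For the owner $E$ of that bit, $\dot\phi_E=1/16$ at both $v$ and $w$. Then $\Pi\ge(1-\eta)/16$, contradicting (7).

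**Step 4: $j=n$.** Suppose $j<n$, so that $\dot\omega=1$. Let $v$ be the child that is a prefix of $P^*$. By symmetry, assume that A owns bit $j$. Then $\phi_{\mathrm A}(w)=g/16$, and $\phi_{\mathrm A}(v)=\phi_{\mathrm B}(v)=\phi_{\mathrm B}(w)=0$. By (5) and (7),
$$\Big|\dot g\,\big(\|e\|J+\tfrac1{16}\pi_{\mathrm A}(w)\big)-h\Big|\le18\eta.\tag{8}$$
We will show that both parties put negligible weight on $w$, which contradicts (8).

*First, $r_v\le6h$.* If $t-t_j\ge h$, then $\dot g=1$. So (8) gives $J\le2h$ and $\pi_{\mathrm A}(w)\le32h$. Hence $q_v\ge1/2$, and (6) gives $\psi(r_v)\le5h$, so $r_v\le6h$. If $t-t_j<h$, then $\|ge\|\le3h$ and $\rho_v,\rho_w\le10$, so $k_v+k_w\ge1/10$. From $x-y_v=(\Xi-k_wge)/(k_v+k_w)$ we get $r_v\le20\eta+3h\le6h$.

By (3), it follows that $\Phi<2$. Hence $q_u=\pi_{\mathrm A}(u)+\pi_{\mathrm B}(u)$ and $J\le2$. Now (8) forces $\dot g\ge h/14$. Consequently $g\ge g_0$, where $g_0>0$ is an absolute constant that does not depend on $\beta$.

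*Second, $\pi_{\mathrm A}(w)\le\eta$.* By convexity of $\sqrt{1+\|\cdot\|^2}$,
$$\rho_v-\rho_w\le\psi(r_v)\|ge\|\le18hg\le g/32.$$
Thus $\pi_{\mathrm A}(w)\le e^{-\beta g_0/32}$, which is at most $\eta=\beta^{-2}$ for large $\beta$.

*Third, $\pi_{\mathrm B}(w)\le\eta$.* Write $b=\pi_{\mathrm B}(v)$. We have $q_v\ge1+b-2\eta$ and $q_w\le1-b+\eta$. So (6) gives
$$(1+b)\psi(r_v)\le(1-b)\psi(r_w)+5\eta.\tag{9}$$
In particular, $\psi(r_v)\le\psi(r_w)+5\eta$. Since $\psi'\ge1/2$ on $[0,6h]$, this yields $r_v\le r_w+10\eta$. Hence
$$\pi_{\mathrm B}(w)/b=e^{\beta(\rho_v-\rho_w)}\le e^{10/\beta},$$
and $b\ge1/3$ by (5).

Substituting this bound into (9) gives $r_v\le0.51r_w+5\eta$. Also $r_v+r_w\ge\|ge\|\ge g_0$. For large $\beta$ these imply $r_w\ge g_0/2$ and $r_v\le0.6r_w$. So $\rho_w-\rho_v$ is at least a positive constant $g_1$ that depends only on $g_0$. Therefore $\pi_{\mathrm B}(w)\le e^{-\beta g_1}\le\eta$.

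We conclude that $J\le q_w\le2\eta$. Then (8) gives $h\le25\eta$, which is false for large $\beta$. Hence $j=n$, and Step 3 completes the proof. ∎

#### Distributing and rescaling the loss

Use the coordinates $X=(Vt,x)$, with initial point $0$. If $\|\nabla_XG\|\le\eta/V$, the hypotheses of Lemma 3 hold.

By Lemma 2(a) and Fact 1, each $F_E$ has gradient norm at most $2$ in these coordinates, and its second and third derivatives are $O(1)$. The first three derivatives of $G$ are $O(\Lambda)$. Each of $F_{\mathrm A}$, $F_{\mathrm B}$ and $\chi(\Phi)$ is minimized at $0$, and $\omega(0)=0$. By (2),
$$G(0)-\inf G\le h(t_n+h)=O\big(\Lambda\,n^{1+1/\log_2K}\big).$$

Assign $m_{\mathrm A}=\lfloor m/2\rfloor$ workers to A and $m_{\mathrm B}=\lceil m/2\rceil$ workers to B. A worker assigned to $E$ receives
$$G_i=\frac m{m_E}F_E+\Lambda\chi(\Phi)-h\,\omega.$$
These functions average to $G$. Since $1\le m/m_E\le3$, we have $\|\nabla(G_i-G)\|\le6$ and $\|\nabla^2(G_i-G)\|=O(1)$.

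For a large absolute constant $C_1$, define
$$f_i(X)=\frac{\epsilon V}\eta\,R\,G_i(X/R),\qquad R=C_1\Lambda\sqrt{\epsilon/L_2}.$$
Assume $\theta^2\le\eta^2/200$, and choose $K$ so that
$$\log_2K=\min\big\{\lfloor\eta^2/(200\theta^2)\rfloor,\ \lceil\log_2N\rceil\big\}.$$
Then $V^2\le3\log_2K\le\eta^2/(36\theta^2)$. For $n\le N$ we also have
$$V=O(\sqrt{\log N}),\qquad V\le\Lambda=O(V\log N),\qquad n^{1/\log_2K}\le2N^{C\theta^2}.$$

We now check the assumptions.

- The gradient dissimilarity is at most $6\epsilon V/\eta\le\epsilon_g$.
- The Hessian dissimilarity is $O(\epsilon V/R)$, which is at most $\sqrt{L_2\epsilon}$ for large $C_1$.
- The third derivative of $f$ is $O(\epsilon V\Lambda/R^2)$, which is at most $L_2$ for large $C_1$.
- The gradient of $f$ is $O(\epsilon V\Lambda)=O(\epsilon\log^2N)$.
- The Hessian of $f$ is $O(\epsilon V\Lambda/R)=O(\sqrt{L_2\epsilon\log N})$.
- The initial gap is $O(V\Lambda^2\,nN^{C\theta^2})\,\epsilon^{3/2}L_2^{-1/2}$.

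Since $V\Lambda^2=O(\log^4N)$, the gap is at most $\Delta$ whenever
$$n\le c_1N^{1-C\theta^2}/\log^4N\tag{10}$$
for a small absolute constant $c_1$. In that case the dimension $2nD+1$ is at most $N^2$. We add unused coordinates to reach dimension $d$.

#### Completing the proof

Suppose a protocol violates the bound of Theorem 1, with $c$ sufficiently small. Then $T\le N$. Choose $p=O(\log(mSN))$ such that
$$2^{-p}+(T+1)\sqrt{2mS\,2^{-p}}<1/N.$$
Set $n=(T+3)p$. This satisfies (10).

The two parties simulate their own workers. Both simulate the center using shared randomness. They can exchange all worker replies in $T+1$ alternating messages of at most $2mS$ bits. Party B sends its replies for round 1, then A sends its replies for rounds 1 and 2, then B for rounds 2 and 3, and so on.

If the output satisfies $\|\nabla f\|\le\epsilon$, the corresponding point satisfies $\|\nabla_XG\|\le\eta/V$. The curves do not depend on the inputs, so Lemma 3 recovers the first $n-1$ bits of $P^*$ from the output alone. These contain the first $T+2$ blocks. This happens with probability at least $1/N$, contradicting Lemma 1 with $r=T+1$. ∎

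### 4.3 Proof of Theorem 2

We return to the notation of Algorithm 1. The first lemma shows that the Byzantine errors in all comparisons come from one function with a small Lipschitz constant. This keeps them from accumulating across the levels of recursion.

**Lemma 4.** *Equation (1) always has a unique solution. On the evaluated points, $F-f$ is $3\alpha\epsilon_g$-Lipschitz, and $F-f_i$ is $2\epsilon_g$-Lipschitz for every honest $i$.*

*Proof.* We maintain three invariants on $\mathcal X$: every $d_i$ is $2\epsilon_g$-Lipschitz, $\sum_id_i=0$, and $d_i=f_i-F$ for honest $i$. They imply
$$F-f=|\mathcal M|^{-1}\sum_{i\in\mathcal B}d_i.\tag{11}$$
The right side has Lipschitz constant at most $2\alpha\epsilon_g/(1-\alpha)\le3\alpha\epsilon_g$.

Let $y\notin\mathcal X$. By the first invariant, the intervals defining $I_i$ intersect pairwise, so $I_i$ is nonempty. The function
$$\Psi(a)=|\mathcal M|\,(f(y)-a)+\sum_{i\in\mathcal B}\mathrm{clip}_{I_i}(v_i-a)$$
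is continuous, strictly decreasing and onto $\mathbb R$. Let $a^*$ be its root.

Tentatively set $F(y)=a^*$, and define the Byzantine residuals by clipping. They remain $2\epsilon_g$-Lipschitz, and (11) holds on $\mathcal X\cup\{y\}$. For honest $i$, the function $f_i-F$ therefore has Lipschitz constant at most $(1+3\alpha)\epsilon_g<2\epsilon_g$ on this finite set. So $v_i-a^*$ lies in the interior of $I_i$.

The nonincreasing function $a\mapsto\sum_i\mathrm{clip}_{I_i}(v_i-a)$ thus agrees with $\Psi$ near $a^*$. Hence $a^*$ is its only root. No honest value is clipped, and the invariants persist. ∎

Call a procedure an *$(\ell,\mu,T)$-move* if, from any evaluated point $x$, it does one of the following:

- within $T$ rounds, it returns an evaluated point $x'$ with $\|x'-x\|\le\ell$ and $F(x')\le F(x)-\mu\ell$;
- within $2T$ rounds, it halts with an $\epsilon$-second order stationary point.

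**Lemma 5.** *$\mathrm{Move}_0$ is an $(r,\epsilon/100,32)$-move.*

*Proof.* It uses at most two rounds. A valid selection $\mathcal U$ exists because $\mathcal M$ qualifies. Every valid selection contains an honest worker, so each selected gradient $g_i$ is within $3\epsilon_g$ of $\nabla f(x)$. The honest deviations sum to zero, and hence
$$\sum_{i\in\mathcal U}(g_i-\nabla f)=\sum_{i\in\mathcal U\cap\mathcal B}(g_i-\nabla f)-\sum_{i\in\mathcal M\setminus\mathcal U}(g_i-\nabla f).$$
This has norm at most $4\alpha m\epsilon_g$. The same argument applies to Hessians. Therefore
$$e_g:=\|\hat g-\nabla f(x)\|\le6\cdot10^{-5}\epsilon,\qquad e_H:=\|\hat H-\nabla^2f(x)\|\le6\cdot10^{-5}\sqrt{L_2\epsilon}.$$

If $\|s\|<r$, the optimality conditions give $\hat g+\hat Hs+L_2\|s\|s=0$ and $\hat H\succeq-2L_2rI$. Taylor's theorem then gives
$$\|\nabla f(x+s)\|\le e_g+e_Hr+\tfrac32L_2r^2\le\epsilon,$$
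$$\lambda_{\min}(\nabla^2f(x+s))\ge-e_H-3L_2r\ge-\sqrt{L_2\epsilon}.$$

If $\|s\|=r$, the model value at $s$ is at most zero. By Taylor's theorem and Lemma 4,
$$F(x+s)-F(x)\le-\tfrac16L_2r^3+e_gr+\tfrac12e_Hr^2+3\alpha\epsilon_gr\le-\big(\tfrac1{96}-10^{-4}\big)\epsilon r\le-\frac{\epsilon r}{100}.\qquad∎$$

**Lemma 6.** *Let $\mu_j=\epsilon/100-j\xi\epsilon_g$. If $\mathrm{Move}_j$ is an $(\ell_j,\mu_j,T)$-move with $T\ge32$, then $\mathrm{Move}_{j+1}$ is an $(\ell_{j+1},\mu_{j+1},\frac{15}{16}2^kT)$-move.*

*Proof.* Every jump covers a dyadic subinterval $[u,u+J]$ of $[0,2^k]$. A dyadic interval containing $u-J$ in its interior also contains $u$ in its interior. So $y_{u-J}$ is defined whenever $u$ is visited.

Each unit of the clock $u$ accounts for displacement at most $\ell_j$ and for a decrease in $F$ of at least $\mu_{j+1}\ell_j$. This proves the required displacement and decrease. It also shows that $z\in\mathcal K$.

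Each attempt to jump costs two rounds. If the algorithm halts inside this call, the call has used at most $2^k(T+2)+T\le2\cdot\frac{15}{16}2^kT$ rounds.

Now suppose the call returns. We claim that jumps cover at least $1/8$ of $[0,2^k]$. The cost is then at most $\frac782^kT+2\cdot2^k\le\frac{15}{16}2^kT$, as required.

Interpolate the completed trajectory $u\mapsto y_u$ linearly. For a dyadic interval $I=[a,b]$, define its mean velocity
$$v_I=\frac{y_b-y_a}{(b-a)\ell_j},\qquad\|v_I\|\le1.$$
If $I^-$ and $I^+$ are the halves of $I$, then
$$\tfrac12\big(\|v_{I^-}\|^2+\|v_{I^+}\|^2\big)-\|v_I\|^2=\tfrac14\|v_{I^+}-v_{I^-}\|^2.$$
Averaging over intervals of each length and telescoping gives
$$\sum_{l=1}^k\ \operatorname*{avg}_{|I|=2^l}\ \|v_{I^+}-v_{I^-}\|^2\le4.\tag{12}$$

Call a dyadic interval $I=[u-J,u+J]$ *light* if jumps cover at most a quarter of it. Then no jump contains $I$, so its endpoints and midpoint are visited. The attempt at $u$ failed, since otherwise all of $I^+$ would be covered. Jumps cover at most half of $I^+$, so
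$$F(y_{u+J})\le F(y_u)-\big(\mu_j-\tfrac12\xi\epsilon_g\big)J\ell_j.$$

Suppose $\|v_{I^+}-v_{I^-}\|\le\xi/8$. Then $y_{u+J}$ belongs to the set $\mathcal K$ used at time $u$. So the proposal $y$ of an honest worker $i$ satisfies $f_i(y)\le f_i(y_{u+J})$ and $\|y-y_{u+J}\|\le\xi J\ell_j/4$. Both points have been evaluated by the end of the call, and stored values never change. Lemma 4 gives
$$F(y)\le F(y_{u+J})+\tfrac12\xi\epsilon_gJ\ell_j\le F(y_u)-\mu_{j+1}J\ell_j.$$
The attempt at $u$ would thus have succeeded, a contradiction. Hence every light interval has $\|v_{I^+}-v_{I^-}\|>\xi/8$.

If jumps covered less than $1/8$ of $[0,2^k]$, Markov's inequality would make more than half of the intervals of each length light. The left side of (12) would then exceed $k\xi^2/128\ge4$. This proves the claim. ∎

By Lemmas 5 and 6, and since $q\xi\epsilon_g=\epsilon/200$, the procedure $\mathrm{Move}_q$ is an $(\ell_q,\epsilon/200,T_q)$-move with
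$$T_q=32\,(15/16)^q\,\ell_q/r.$$
This also holds for $q=0$.

Choose $q=\lfloor c_2(\theta^2\log N)^{1/3}\rfloor$. For $q\ge1$ we have $kq=O(q^3/\theta^2)$, so a small absolute constant $c_2$ ensures $\ell_q/r\le N$.

By Lemma 4, each completed call of $\mathrm{Move}_q$ decreases $f$ by at least $(\epsilon/200-3\alpha\epsilon_g)\ell_q\ge\epsilon\ell_q/400$. Since $\Delta=4N\epsilon r$, at most $1600Nr/\ell_q$ calls can be completed. The algorithm therefore halts with an $\epsilon$-second order stationary point after at most
$$1+\Big(\frac{1600Nr}{\ell_q}+2\Big)T_q=O\big(N(15/16)^q\big)\le CN\exp\big(-c(\theta^2\log N)^{1/3}\big)$$
rounds. ∎
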